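# How many negative eigenvalues can discrete complex quadratic optimization tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract** So, Zhang and Ye showed that a positive semidefinite Hermitian form in $n$ variables can be maximized over the $k$th roots of unity within a factor $\alpha_k=(k\sin(\pi/k))^2/(4\pi)$. We study how far semidefiniteness can be relaxed, in terms of the number $s$ of negative eigenvalues of an objective matrix with nonnegative diagonal. Fix $k\ge3$ and $\epsilon>0$. We give a randomized $(\alpha_k-\epsilon)$-approximation algorithm with running time $2^{O(s)}\mathrm{poly}(n)$. We then prove that, under the randomized Gap Exponential Time Hypothesis, no algorithm with running time $2^{o(s)}\mathrm{poly}(n)$ has ratio $1/2+\epsilon$. Since $\alpha_k>1/2$, the polynomial-time guarantee survives $O(\log n)$ negative eigenvalues, up to $\epsilon$, and under the hypothesis it does not survive superlogarithmically many. Both results hold for MAX-3-CUT on signed graphs with nonnegative weighted degrees, where $\alpha_3\approx0.537$. The main analytic tool is a Gaussian inequality for regular polygons. For the triangle it fails with circularly symmetric Gaussians, and we prove it with noncircular ones.

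**Keywords** Hermitian quadratic functions · MAX-3-CUT · Inertia · Hardness of approximation

**Mathematics Subject Classification** 90C20 · 90C22 · 90C27 · 68Q17

## 1 Introduction

The guarantees that semidefinite programming (SDP) offers for quadratic maximization depend strongly on whether the objective is convex. Over $\{-1,1\}^n$, a positive semidefinite objective admits the ratio $2/\pi$ [23]. A general objective with zero diagonal admits $\Omega(1/\log n)$ [9,22], and this order is tight for the standard relaxation [1].

This paper concerns the transition between the two regimes for the problem

$$\text{maximize } z^HQz\quad\text{subject to } z\in U_k^n,\qquad U_k=\{1,\omega,\dots,\omega^{k-1}\},\tag{1}$$

where $Q$ is Hermitian, $k\ge3$ is fixed and $\omega=e^{2\pi i/k}$. For $Q\succeq0$, So, Zhang and Ye [26] obtained the ratio $\alpha_k=(k\sin(\pi/k))^2/(4\pi)$; see also Zhang and Huang [28]. This gives $27/(16\pi)\approx0.537$ for MAX-3-CUT with a positive semidefinite Laplacian, compared with $0.836$ for nonnegative weights [13]. Improving on $\alpha_3$ by a constant is Unique-Games-hard [17], and improving on $\alpha_4=2/\pi$ is NP-hard [8]. We therefore ask how far the hypothesis $Q\succeq0$ can be weakened.

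We let $Q$ have $s$ negative eigenvalues, and we assume throughout that **its diagonal is nonnegative**. This covers both classes of matrices considered in [26]. Some such assumption is needed. For $k=3$ and an integer vector $a$, the matrix $I/(2n)-aa^T$ has a positive optimum exactly when the entries of $a$ can be split into three parts of equal sum.

Our main result locates the transition at $s=\Theta(\log n)$. For each fixed $\epsilon>0$, the ratio $\alpha_k-\epsilon$ is attainable in time $2^{O(s)}\mathrm{poly}(n)$ (Theorem 1). Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), even the ratio $1/2+\epsilon$ is unattainable in time $2^{o(s)}\mathrm{poly}(n)$ (Theorem 2). For $k=3$ the hard matrices are real Laplacians.

We know of no earlier result that retains $\alpha_k$ for (1) once $Q$ has a negative eigenvalue. The relaxation used in [26] cannot do so for large constant $s$, since the examples of [1] with $s$ variables have gap $\Omega(\log s)$. The algorithms of Vavasis [27] and Del Pia [10] also depend on the inertia. In our convention, however, they need few *positive* eigenvalues. The hardness results of [3,21] for indefinite forms give larger factors than ours, but their reductions have superlinear size and do not reach the logarithmic threshold.

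The analysis in [26] follows Rietz [25] and Alon and Naor [2]. It splits the rounded vector into a linear part and a remainder, and discards the remainder because $Q\succeq0$. One large negative eigenvalue invalidates this step. We instead confine the rounding to an affine subspace along which $Q$ is nonnegative, and we bound the cost of doing so by Gromov's waist theorem. The cost is small if the Gaussian used for rounding is spread over many more than $s$ directions. To arrange this we first guess $O(s)$ linear measurements of an optimal solution. This step is related to the reduction of global correlation in [6,16,24] and to the energy argument of [12].

The guesses give each variable a bias, and we scale all biases by a common factor, as is done for MAX-BISECTION in [4]. The main difficulty is to show that the biases cost nothing in the ratio. For $k=3$ the required inequality is false for the usual complex Gaussian. We repair it by using the identity $z^2=\bar z$ on $U_3$ and retaining one quarter of the Gaussian's pseudo-covariance.

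Section 2 presents the rounding procedure and its analysis. Section 3 derives the algorithm, Section 4 proves the lower bound, and Section 5 lists open questions.

## 2 A generic rounding procedure

Write $q(w)=w^HQw$, let OPT be the value of (1), and put $c=\sqrt{\alpha_k}$. Let $s\ge1$ be an upper bound on the number of negative eigenvalues of $Q$. We identify $\mathbb C$ with $\mathbb R^2$ and write $\langle x,y\rangle=\operatorname{Re}x^Hy$. The support function of a set $W$ is $h_W$. As is customary, we treat convex programming, spectral decomposition and Gaussian sampling as polynomial-time operations, without tracking arithmetic precision.

Let $P=\operatorname{conv}U_k$ and $h=h_P$. The polygon $P$ contains the disc of radius $1/2$. Since $q$ is convex in each coordinate, any point of $P^n$ can be moved to $U_k^n$, one coordinate at a time, without decreasing $q$.

For $\mu\in P$, let $C_\mu$ be the real covariance matrix of a distribution on $U_k$ with mean $\mu$. Thus $\operatorname{tr}C_\mu=1-|\mu|^2$. Let $\mathcal G$ consist of all positive definite real $2\times2$ matrices if $k=3$, and of the positive multiples of $I$ if $k\ge4$. For $G\in\mathcal G$ and $|z|=1$ we have $\langle z,Gz\rangle=\frac12\operatorname{tr}G+\operatorname{Re}(\gamma z^2)$ with $|\gamma|\le\|G\|$. This is affine on $U_k$, because either $\gamma=0$ or $z^2=\bar z$. Hence

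$$\langle z-\mu,G(z-\mu)\rangle=\operatorname{tr}(GC_\mu)+\langle l,z-\mu\rangle\qquad(z\in U_k)\tag{2}$$

for some $l$ with $|l|\le3\|G\|$. The constant term is found by taking expectations. For a real $2\times2$ matrix $\Sigma\succeq0$, define

$$\phi_\mu(\Sigma)=\tfrac12\inf_{G\in\mathcal G}\left\{\operatorname{tr}(GC_\mu)+\operatorname{tr}(G^{-1}\Sigma)\right\}.$$

For $k\ge4$ this equals $\sqrt{(1-|\mu|^2)\operatorname{tr}\Sigma}$.

Suppose we are given $t>0$, a diagonal matrix $D\succ0$, and complex matrices $T,A,B$ with

$$Q=T^HT+A^HA-B^HB,\qquad A^HA\preceq D,\qquad\operatorname{rank}B\le s.\tag{3}$$

Regard $A$ also as a real matrix, with one block $A_j$ of two columns for each variable. For $\mu\in P^n$, consider the concave maximization over real symmetric matrices

$$\Gamma(\mu)=\max_{0\preceq X\preceq I/t}\Big\{2\sum_j\phi_{\mu_j}(A_j^TXA_j)-\operatorname{tr}X\Big\}.\tag{4}$$

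Set $\theta=5/8$ if $k=3$, and $\theta=1/2$ if $k\ge4$.

**Procedure Round($\mu$)**

*Step 1.* Find an optimal $X$ in (4). Draw independent $\xi_1,\xi_2\sim\mathcal N(0,X)$ and let $\xi=\sqrt\theta\,\xi_1+i\sqrt{1-\theta}\,\xi_2$.

*Step 2.* Maximize $\langle Aw,\xi\rangle$ subject to $c\mu+w\in P^n$, $Bw=0$ and $\langle Q\mu,w\rangle=0$.

*Step 3.* Move $c\mu+w$ to a point $\hat z\in U_k^n$ without decreasing $q$.

The first lemma bounds the cost of the equations in Step 2.

**Lemma 1** *Let $W\subset\mathbb R^N$ be compact and convex with $0\in W$, and let $L$ be a subspace of codimension at most $m$. Let $Y$ be a centered Gaussian vector with $\mathbb E\langle w,Y\rangle^2\le\ell^2$ for all $w\in W$. Then*

$$\mathbb E\,h_{W\cap L}(Y)\ge\inf_{\psi\in L^\perp}\mathbb E\,h_W(Y+\psi)-2\ell\sqrt m.$$

*Proof* We may assume that $L$ has codimension $m\ge1$. Gromov's waist theorem ([14]; see [18, Theorem 1.1]) states that every continuous map $\mathbb R^N\to\mathbb R^m$ with $m\le N$ has a fiber $\mathcal F$ such that

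$$\Pr\{\operatorname{dist}(\gamma_N,\mathcal F)\le r\}\ge\Pr\{\|\gamma_m\|\le r\}\qquad\text{for all }r>0.$$

Here $\gamma_N$ and $\gamma_m$ are standard Gaussian vectors of the indicated dimensions. In particular $\mathbb E\operatorname{dist}(\gamma_N,\mathcal F)\le\sqrt m$.

Write $Y=R\gamma_N$. For $\eta>0$ put $H(x,\psi)=h_W(Rx+\psi)+\eta\|\psi\|^2$. By strong convexity, the minimizer over $\psi\in L^\perp$ is unique and continuous in $x$. Apply the theorem to this minimizer, and let $\psi_0$ be its value on $\mathcal F$. The functions $H(\cdot,\psi_0)$ and $\min_\psi H(\cdot,\psi)$ are $\ell$-Lipschitz and agree on $\mathcal F$. Hence

$$\mathbb E\min_\psi H(\gamma_N,\psi)\ge\mathbb E\,h_W(Y+\psi_0)-2\ell\sqrt m.$$

As $\eta\downarrow0$, the minimum decreases to $\inf_\psi h_W(Y+\psi)$, which equals $h_{W\cap L}(Y)$ by the minimax theorem. Dominated convergence completes the proof. □

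The second lemma shows that biases do not reduce the constant $c$.

**Lemma 2** *Let $Y_1,Y_2\sim\mathcal N(0,\Sigma)$ be independent random points of $\mathbb C$, and let $\tilde Y=\sqrt\theta\,Y_1+i\sqrt{1-\theta}\,Y_2$. Then for all $\mu\in P$ and $\psi\in\mathbb C$,*

$$\mathbb E\,h(\psi+\tilde Y)\ge c\left(\langle\psi,\mu\rangle+\phi_\mu(\Sigma)\right).$$

*Proof* Mixing with the uniform distribution on $U_k$ gives $C_{(1-\eta)\mu}\succeq(1-\eta)C_\mu$. Hence $\phi_{(1-\eta)\mu}(\Sigma+\eta I)\ge\sqrt{1-\eta}\,\phi_\mu(\Sigma)$. Letting $\eta\downarrow0$ and rescaling, we may assume that $C_\mu\succ0$, $\Sigma\succ0$ and $\operatorname{tr}\Sigma=1$.

Let $g$ be a standard complex Gaussian, so that $\mathbb E|g|^2=1$. Let $f=\nabla h$ be the map to the nearest root of unity, and put $F(a)=c^{-1}\mathbb E\,h(a+g)$. The function $F$ is smooth and convex, with $F(0)=1$, $\nabla F(0)=0$ and $cF\ge h$. Let $u_0,\dots,u_{k-1}$ be the outer unit normals of $P$. We write

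$$r=|a|,\qquad b=\sqrt{1+r^2},\qquad x_j=\langle a,u_j\rangle,$$

$$M(x)=\frac2{\sqrt\pi}\int_0^\infty e^{-y^2+2xy}\,dy=e^{x^2}(1+\operatorname{erf}x).$$

All derivatives of $M$ are positive. Across the ray through $u_j$, the map $f$ jumps by an edge of $P$, which has length $2\sin(\pi/k)$. Integrating the Gaussian density along these rays gives

$$\nabla^2F(a)=\frac2ke^{-r^2}\sum_jM(x_j)\,(iu_j)(iu_j)^T.\tag{5}$$

For any real-linear map $R$, Gaussian integration by parts gives

$$\mathbb E\langle f(a+g),Rg\rangle=\tfrac c2\operatorname{tr}\big(R\,\nabla^2F(a)\big).\tag{6}$$

Since $h(y)=\langle f(y),y\rangle$, it follows that

$$F(a)=\langle a,\nabla F(a)\rangle+J,\qquad J=\frac1ke^{-r^2}\sum_jM(x_j).\tag{7}$$

Convexity gives $J\le F(0)=1$.

*Radial estimates.* Fix the direction of $a$, and let $\vartheta_j$ be its angle with $u_j$. By (5), $F_{rr}=e^{-r^2}\mathbb EM(r\zeta)$, where $\zeta=\cos\vartheta_j$ with probability $\frac2k\sin^2\vartheta_j$. The first three moments of $\zeta$ are the averages over $j$ of

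$$\tfrac12(\cos\vartheta_j-\cos3\vartheta_j),\qquad\tfrac14(1-\cos4\vartheta_j),\qquad\tfrac18(2\cos\vartheta_j-\cos3\vartheta_j-\cos5\vartheta_j).$$

For $k\ge4$ we have $\mathbb E\zeta=0$, so Jensen's inequality gives $F_{rr}\ge e^{-r^2}$.

Put $\chi=-\operatorname{Re}(a^3)/r^3$ if $k=3$, and $\chi=0$ if $k\ge6$. In these cases the moments are $-\chi/2$, $1/4$ and $-\chi/8$. They match those of the distribution on $\{\pm1/2\}$ with mean $-\chi/2$. Since $M^{(4)}>0$, the function $M$ lies above its cubic Hermite interpolant at $\pm r/2$. Therefore

$$F_{rr}\ge e^{-3r^2/4}\big(1-\chi\operatorname{erf}(r/2)\big)\qquad(k=3\text{ or }k\ge6).\tag{8}$$

*Choice of $a$.* The function $F(a)-\langle a,\mu\rangle\ge(c^{-1}-1)h(a)$ is coercive, so we can fix $a$ with $\nabla F(a)=\mu$. Then $\mathbb Ef(a+g)=c\mu$. Realize $\tilde Y$ as a real-linear function of $g$. Since $h(\psi+\tilde Y)\ge\langle f(a+g),\psi+\tilde Y\rangle$, it suffices to prove

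$$c^{-1}\mathbb E\langle f(a+g),\tilde Y\rangle\ge\phi_\mu(\Sigma).\tag{9}$$

**The case $k\ge4$.** Here we take $\tilde Y=g$, and (9) reads $J\ge\sqrt{1-|\mu|^2}$. By (7) and the Cauchy–Schwarz inequality, this follows from $F(a)\ge b$.

For $\gamma\in\{3/4,1\}$ let $F_\gamma(r)=1+\int_0^r(r-y)e^{-\gamma y^2}dy$. The difference $F_\gamma-b$ vanishes at $0$ together with its derivative. Its second derivative $e^{-\gamma r^2}-b^{-3}$ is first positive and then negative. So the difference is nonnegative on $[0,r_0]$ as soon as it is nonnegative at $r_0$. Extending the integral to infinity gives

$$F_\gamma(r)\ge1-\frac1{2\gamma}+\frac r2\sqrt{\pi/\gamma}.$$

As $\pi>3$, we obtain $F_{3/4}\ge b$ everywhere, which settles $k\ge6$. As $\frac12+\sqrt{2\pi}>3$, we obtain $F_1\ge b$ on $[0,\sqrt8]$.

It remains to show that $r\le\sqrt8$ when $k\in\{4,5\}$. At a point $a'$ of modulus $\sqrt8$, all but at most one of the angles $\vartheta_j$ are at least $\pi/k$. At that point, therefore,

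$$J\le\frac2k\left(1+(k-1)e^{-8\sin^2(\pi/k)}\right)<3(1-c).$$

Indeed, the middle expression is below $0.53$ for $k=4$ and below $0.502$ for $k=5$, while the last is above $0.60$ and $0.512$ respectively. Since $F(a')\ge3$, equation (7) gives $\langle a',\nabla F(a')\rangle>cF(a')\ge h(a')$. By convexity, $\nabla F\notin P$ at every point of modulus at least $\sqrt8$. Thus $r<\sqrt8$.

**The case $k=3$.** Now $u_j=-\omega^j$. We proceed in four steps.

*(i) Location of $a$.* We claim that

$$r^2\le5/4,\qquad\text{and}\qquad r^2\le3/4\ \text{ if }\chi\ge0.\tag{10}$$

By symmetry, assume that the angle $\vartheta_0$ between $a$ and $u_0$ is at most $\pi/3$. Then $\chi=\cos3\vartheta_0$, and

$$c\langle\nabla F(a),u_0\rangle=\tfrac12-\tfrac32\Pr\{f(a+g)=-u_0\}.$$

The event is that $a+g$ lies in a cone symmetric about $-u_0$. Its probability does not decrease if $a$ is rotated toward $-u_0$, or if $a$ is projected onto $\mathbb Ru_0$. These facts follow from the symmetry and unimodality of the Gaussian density on circles about the origin and on lines, respectively. Rotating $a$ to angle $\pi/3$, or projecting it, and then using (8), we get

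$$\frac12\ge\langle\mu,u_0\rangle\ge\max\left\{\frac12\int_0^re^{-3y^2/4}\big(1+\operatorname{erf}\tfrac y2\big)dy,\ \int_0^{r\cos\vartheta_0}e^{-3y^2/4}\big(1-\operatorname{erf}\tfrac y2\big)dy\right\}.$$

For $0\le y\le\sqrt5/2$ we have $y/2\le\operatorname{erf}(y/2)\le y/\sqrt\pi$. The claim now follows from

$$\int_0^{\sqrt5/2}e^{-3y^2/4}\big(1+\tfrac y2\big)dy>1.04,\qquad\int_0^{3/4}e^{-3y^2/4}\big(1-\tfrac y{\sqrt\pi}\big)dy>0.52,$$

because $\chi\ge0$ implies $\cos\vartheta_0\ge\sqrt3/2$.

In the range (10) we have $e^{-3r^2/4}\ge b^{-3}$, so (8) gives $(F-b)_{rr}\ge-\chi\operatorname{erf}(r/2)\,b^{-3}$. Integrating $rb^{-3}$ twice from $0$ gives $r-\operatorname{arsinh}r$, and

$$\frac{r^3}{6b^2}\le r-\operatorname{arsinh}r\le\frac{r^3}{(1+b)(2+b)}.$$

The lower bound comes from $1-b^{-1}\ge r^2/(2b^2)$, and the upper bound from $x(2+\cosh x)\ge3\sinh x$. With (10) this yields

$$18b^3(F-b)\ge\begin{cases}-2.31\,\chi br^3&\text{if }\chi\ge0,\\ \phantom{-}1.5\,|\chi|br^3&\text{if }\chi\le0.\end{cases}\tag{11}$$

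*(ii) An upper bound on $\phi_\mu(\Sigma)$.* Let $z\in U_3$ be random with mean $\mu$. Choose $G\succ0$ with $GC_\mu G=\Sigma$, and put $Y=G(z-\mu)$. Then $Y$ is centered with covariance $\Sigma$, and $\phi_\mu(\Sigma)\le\operatorname{tr}(GC_\mu)=\mathbb E\langle z,Y\rangle$. Let $p=\mathbb EY^2$, so that $|p|\le1$.

Both $z$ and $z'=(a+Y)/b$ have $L^2$ norm one. Because $z^2=\bar z$,

$$\frac{|p+a^2-b\bar a|}{b^2}=\left|\mathbb E(z'^2-z^2)-\mathbb E\,\overline{(z'-z)}\right|\le3\|z'-z\|_{L^2}.$$

With $\Theta=ba-\bar a^2$, we conclude that

$$\langle a,\mu\rangle+\phi_\mu(\Sigma)\le b\left(1-\tfrac12\|z'-z\|_{L^2}^2\right)\le b-\frac{|\bar p-\Theta|^2}{18b^3}.\tag{12}$$

*(iii) Elimination of $p$.* We have $\mathbb E|\tilde Y|^2=1$ and $\mathbb E\tilde Y^2=p/4$. So we can take $\tilde Y=\kappa g+\beta p\bar g$, where

$$\kappa=\Big(\tfrac12+\tfrac12\sqrt{1-|p|^2/16}\Big)^{1/2},\qquad\beta=\frac1{8\kappa}\in[0.125,\,0.12601].$$

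Also $1-\kappa=\beta^2|p|^2/(1+\kappa)\le0.008|p|^2$. By (5), (6) and $u_j^3=-1$, the left side of (9) equals

$$\kappa J+\beta\langle\bar p,K\rangle,\qquad\text{where }K=\frac13e^{-r^2}\sum_jM(x_j)u_j.$$

By (7), (12) and $J\le1$, the left side of (9) minus the right side, multiplied by $18b^3$, is at least

$$18b^3(F-b)+|\Theta|^2-2\langle\bar p,\Theta-9\beta b^3K\rangle+d|p|^2,\qquad d=1-0.144b^3.$$

By (10), $d\ge1/2$, and $d\ge0.66$ if $\chi\ge0$. Completing the square, we see that it suffices to prove

$$18b^3(F-b)+|\Theta|^2\ge d^{-1}|\Theta-9\beta b^3K|^2.\tag{13}$$

*(iv) Proof of (13).* Both sides vanish if $r=0$, so let $r>0$. Write $M(x)=\sum_lm_lx^l$. Here $m_0=1$, $m_1=2/\sqrt\pi$ and $m_l=2m_{l-2}/l$. The numbers $x_j$ are the roots of $x^3-\frac34r^2x-\frac14r^3\chi$. Reducing the series modulo this cubic gives $M(x_j)=c_0+c_1x_j+c_2x_j^2$, where

$$c_1=\sum_{l\ge0}m_{l+1}\eta_l,\qquad c_2=\sum_{l\ge0}m_{l+2}\eta_l,$$

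$$\eta_0=1,\quad\eta_1=0,\quad\eta_2=\tfrac34r^2,\quad\eta_l=\tfrac34r^2\eta_{l-2}+\tfrac14r^3\chi\,\eta_{l-3}.$$

By induction, $|\eta_l|\le\frac34r^l$ for $l\ge1$, the even terms are nonnegative, and the odd terms have the sign of $\chi$. For $j\ge1$ we have $m_{2j+1}\le2m_1/(3\,j!)$ and $m_{2j+3}\le m_{2j+2}\le1/(2\,j!)$. In the range (10), it follows that $c_2\le e^{r^2}$ and that

$$m_1(1+r^2/2)\le c_1\le m_1e^{r^2}\ \text{ if }\chi\ge0,\qquad c_1\le\tfrac12m_1(1+e^{r^2})\ \text{ if }\chi\le0.$$

Moreover, $c_2$ and $c_1$ are the second divided differences at $x_0,x_1,x_2$ of $M$ and of $xM(x)=\frac12M'(x)-1/\sqrt\pi$. Both functions have convex second derivatives, and $\sum_jx_j=0$. The Hermite–Genocchi formula and Jensen's inequality therefore give $c_2\ge1$ and $c_1\ge m_1$.

Since $\frac13\sum_jx_ju_j=a/2$ and $\frac13\sum_jx_j^2u_j=-\bar a^2/4$, we have $\Theta-9\beta b^3K=\delta_1ba-\delta_2\bar a^2$, where

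$$\delta_1=1-\tfrac92\beta b^2e^{-r^2}c_1,\qquad\delta_2=1-\tfrac94\beta b^3e^{-r^2}c_2.$$

Note that $\frac92\beta m_1\in[0.634,0.64]$, that $\frac94\beta\in[0.281,0.284]$, and that

$$|\delta_1ba-\delta_2\bar a^2|^2=r^2(\delta_1^2b^2+\delta_2^2r^2+2\delta_1\delta_2\chi br).$$

The same formula with $\delta_1=\delta_2=1$ gives $|\Theta|^2$. In the range (10) we have $b^3\le3.375$ and $b^3e^{-r^2}\ge0.966$, so $0\le\delta_2\le0.73$.

Suppose first that $\chi\ge0$. Then $r^2\le3/4$, so $b^2(1+r^2/2)\ge e^{r^2}$ and $|\delta_1|\le0.37$. Divide (13) by $r^2$. By (11), its left side is at least $b^2+r^2-0.31br$. Its right side is at most

$$(0.37b+0.73r)^2/0.66\le0.21b^2+0.82br+0.81r^2.$$

Since $r\le0.66b$, inequality (13) holds.

Suppose next that $\chi\le0$. From $b^2e^{-r^2}\ge0.644$ and $b^2(1+e^{-r^2})\le2.9$ we get $0\le\delta_1\le0.6$. By (11), it suffices to show that

$$b^2+r^2-\tfrac12|\chi|br\ge2\left(\delta_1^2b^2+\delta_2^2r^2-2\delta_1\delta_2|\chi|br\right).$$

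The right side is convex in $(\delta_1,\delta_2)$, so we need only check the corners of $[0,0.6]\times[0,0.73]$. There it is at most

$$0,\qquad0.72b^2,\qquad1.07r^2,\qquad0.72b^2+1.07r^2-1.75|\chi|br.$$

Since $r\le b$ and $\frac12br\le0.28b^2+r^2$, none of these exceeds the left side. □

*Remark* For $k=3$, Lemma 2 is false with $\theta=1/2$, the choice that makes $\tilde Y$ circularly symmetric. Along $a=ru_0$ equality holds in (8), so $F(a)=b-r^3/(6\sqrt\pi)+O(r^4)$. But for small $r$, the lemma with $\psi=a$, $\mu=a/b$ and $\Sigma=b^2C_\mu$ would give $F(a)\ge b$.

**Lemma 3** *For every $\mu\in P^n$, the output of Round($\mu$) satisfies*

$$\mathbb E\,q(\hat z)\ge\alpha_k\big(q(\mu)+\Gamma(\mu)\big)-8\sqrt{(2s+1)\operatorname{tr}D/t}.$$

*Proof* Let $W=P^n-c\mu$ and $Y=A^H\xi$. Let $L$ be the real subspace defined by the equations of Step 2. Its codimension is at most $2s+1$. The covariance of $\xi$ is at most $I/t$, so $\mathbb E\langle w,Y\rangle^2\le4\operatorname{tr}D/t$ on $W$.

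As $A$ is complex-linear, the coordinate $Y_j$ has the form required by Lemma 2, with $\Sigma_j=A_j^TXA_j$. Hence $\mathbb Eh_W(Y+\psi)\ge c\sum_j\phi_{\mu_j}(\Sigma_j)$ for every $\psi$. By Lemma 1, the vector $w$ of Step 2 satisfies

$$\mathbb E\langle Aw,\xi\rangle\ge c\sum_j\phi_{\mu_j}(\Sigma_j)-4\sqrt{(2s+1)\operatorname{tr}D/t}.$$

Since $w\in L$,

$$q(c\mu+w)\ge c^2q(\mu)+\|Aw\|^2\ge c^2q(\mu)+2c\langle Aw,\xi\rangle-c^2\|\xi\|^2.$$

Now take expectations and use $\mathbb E\|\xi\|^2=\operatorname{tr}X$. □

## 3 Discrete problems where Q has few negative eigenvalues

To apply Lemma 3 we need a suitable splitting (3), and a point $\mu$ with $q(\mu)+\Gamma(\mu)$ nearly as large as OPT. In this section, all constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

For a diagonal matrix $D\succ0$, write $\|w\|_D^2=w^HDw$. Let $\lambda_j$ be the eigenvalues of $D^{-1/2}QD^{-1/2}$, and put

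$$\Phi(D)=s\operatorname{tr}D+\sum_j\ln\max\{1,\lambda_j\}.$$

By eigenvalue interlacing, the sum is the maximum of $-\ln\det(V^HDV)$ over all matrices $V$ with $V^HQV=I$, with any number of columns, including none. Hence $\Phi$ is convex.

**Lemma 4** *Suppose that $q(w)\le1$ whenever $\|w\|_\infty\le1$. Then some diagonal $D\succeq I/n$ has $\Phi(D)\le C_0s$, where $C_0$ is an absolute constant.*

*Proof* Let $\varrho(\lambda)=\ln\lambda-1+1/\lambda$ for $\lambda\ge1$, and $\varrho(\lambda)=0$ otherwise. This function is continuously differentiable. Let $D$ minimize $s\operatorname{tr}D+\sum_j\varrho(\lambda_j)$ over diagonal $D\succeq I/n$. Choose a $D$-orthonormal basis with $Qv_j=\lambda_jDv_j$, and write $\hat w_j$ for the coordinates of $w$ in this basis. Put

$$Z=\frac1s\sum_{\lambda_j>1}(1-1/\lambda_j)\,v_jv_j^H.$$

The derivative of the objective with respect to $D_{ll}$ is $s(1-Z_{ll})$. Hence $Z_{ll}\le1$, with equality if $D_{ll}>1/n$. In particular, $\tau=\operatorname{tr}(DZ)$ satisfies $\operatorname{tr}D\le\tau+1$.

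*The trace.* Let $g$ be a circular complex Gaussian vector with covariance $Z$. Apply Lemma 1 with $Y=Dg$, $W=\{\|w\|_\infty\le1\}$ and $L=\operatorname{span}\{v_j:\lambda_j\ge0\}$. We may take $m=2s$, and also $\ell^2=\operatorname{tr}D/(2s)$ because $DZD\preceq D/s$. By symmetry and convexity,

$$\mathbb E\|Y+\psi\|_1\ge\mathbb E\|Y\|_1\ge\tfrac{\sqrt\pi}2\tau.$$

On the other hand, every $w\in W\cap L$ has $\sum_{\lambda_j>1}|\hat w_j|^2\le q(w)\le1$, so $\langle w,Dg\rangle\le\|g\|_D$. Thus $\sqrt\tau\ge\frac{\sqrt\pi}2\tau-2\sqrt{\tau+1}$, and $\operatorname{tr}D=O(1)$.

*The large eigenvalues.* Let $\mathcal I=\{j:\lambda_j\ge2\}$. Since $\Phi(2D)\le2s\operatorname{tr}D+\sum_{j\in\mathcal I}\ln\lambda_j$, it remains to show that $\prod_{\mathcal I}\lambda_j\le e^{O(s)}$. Assume that $m=|\mathcal I|\ge1$. Let $s'\le s$ be the number of negative eigenvalues, and let $r=2m+2s'$. Define a surjection $S:\mathbb R^{2n}\to\mathbb R^r$ by

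$$Sw=\big((\sqrt{\lambda_j}\,\hat w_j)_{j\in\mathcal I},\ (\hat w_j)_{\lambda_j<0}\big).$$

Let $\mathcal Z=S[-1,1]^{2n}$ and $H=\mathbb R^{2m}\times\{0\}$. Since $q\le2$ on the cube, $\mathcal Z\cap H$ lies in the ball of radius $\sqrt2$.

By Lewis's theorem [19], there is an invertible $R$ such that the columns of $RS$ are $p_le_l$, with $p_l\ge0$, $\|e_l\|=1$ and $\sum_lp_le_le_l^T=I$. Taking traces gives $\sum_lp_l=r$. The ellipsoid $\mathcal E=\{x:\|Rx\|^2\le r\}$ contains $Sw$ whenever the real coordinates of $w$ satisfy $\sum_lp_lw_l^2\le r$. In particular $\mathcal Z\subseteq\mathcal E$. Hadamard's inequality and the Cauchy–Binet formula give the following bound of Ball [5]:

$$\operatorname{vol}(R\mathcal Z)=2^r\sum_{|\mathcal J|=r}|\det(e_l)_{l\in\mathcal J}|\prod_{l\in\mathcal J}p_l\ \ge\ 2^r\det\Big(\sum_lp_le_le_l^T\Big)=2^r.$$

Hence $\operatorname{vol}\mathcal E\le e^{O(r)}\operatorname{vol}\mathcal Z$.

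Let $\Pi$ be the orthogonal projection onto $H^\perp$. Among parallel sections of a symmetric convex body the central one is largest, so

$$\operatorname{vol}\mathcal Z\le\operatorname{vol}(\mathcal Z\cap H)\operatorname{vol}(\Pi\mathcal E).$$

For the ellipsoid we have the identity

$$\operatorname{vol}\mathcal E=\binom{m+s'}m^{-1}\operatorname{vol}(\mathcal E\cap H)\operatorname{vol}(\Pi\mathcal E).$$

Thus $\operatorname{vol}(\mathcal E\cap H)$ is at most $e^{O(r)}$ times the volume of the unit ball of $H$.

For a lower bound, restrict the form $r^{-1}\sum_lp_lw_l^2$ to $\operatorname{span}\{v_j:j\in\mathcal I\}$, in the coordinates $\hat w_j$. Its trace is at most $2s$, because $\sum_{\mathcal I}v_jv_j^H\preceq2sZ$. Its determinant is therefore at most $(s/m)^{2m}$. So $\operatorname{vol}(\mathcal E\cap H)$ is at least $(m/s)^m\prod_{\mathcal I}\lambda_j$ times the volume of the unit ball. Comparing the two bounds gives

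$$\prod_{j\in\mathcal I}\lambda_j\le e^{O(s)}\big(O(s)/m\big)^m\le e^{O(s)}.\qquad\square$$

The next lemma shows that $\Gamma(\mu)$ accounts for the gain from moving $\mu$ to any feasible point, apart from a few linear measurements.

**Lemma 5** *Assume (3) with $\operatorname{tr}D=O(1)$, and let $t\ge1$ and $0<\epsilon\le1/2$. Given $\mu\in P^n$, one can compute a real-linear map $S_\mu$ of rank $O(t/\epsilon)$ such that $\|S_\mu w\|\le O(1/\epsilon)\|w\|_D$ for all $w$, and*

$$\|Az\|^2\le\|A\mu\|^2+\Gamma(\mu)+O(\epsilon)$$

*for every $z\in U_k^n$ with $\|S_\mu(z-\mu)\|\le3\epsilon$.*

*Proof* Applying the minimax theorem to (4) gives

$$\Gamma(\mu)=\inf_G\Big\{\sum_j\operatorname{tr}(G_jC_{\mu_j})+\frac1t\operatorname{tr}(AG^{-1}A^T-I)_+\Big\}.$$

Here $G$ is block diagonal with blocks $G_j\in\mathcal G$, and $(\cdot)_+$ denotes the positive part. Taking $G_j=D_{jj}I$ shows that $\Gamma(\mu)\le\operatorname{tr}D=O(1)$.

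Choose $G$ within $\epsilon$ of the infimum. Let $\Pi$ project onto the eigenvectors of $AG^{-1}A^T$ with eigenvalues above $1+\epsilon$. Then $\operatorname{rank}\Pi=O(t/\epsilon)$. The matrix $G'=(G^{-1}+\epsilon D^{-1})^{-1}$ has blocks in $\mathcal G$ and satisfies

$$G'\preceq G,\qquad G'\preceq D/\epsilon,\qquad(I-\Pi)AG'^{-1}A^T(I-\Pi)\preceq(1+2\epsilon)I.$$

So $\|(I-\Pi)A\Delta\|^2\le(1+2\epsilon)\langle\Delta,G'\Delta\rangle$ for every $\Delta$. Take $\Delta=z-\mu$, expand $\|A\mu+A\Delta\|^2$, and apply (2) to each block of $G'$. This gives

$$\|Az\|^2\le\|A\mu\|^2+(1+2\epsilon)(\Gamma(\mu)+\epsilon)+\|\Pi A\Delta\|^2+\Lambda(\Delta),$$

where

$$\Lambda(w)=2\langle A\mu,Aw\rangle+(1+2\epsilon)\sum_j\langle l_j,w_j\rangle,\qquad|l_j|\le3D_{jj}/\epsilon.$$

By the Cauchy–Schwarz inequality, $|\Lambda(w)|\le O(1/\epsilon)\|w\|_D$. The map $S_\mu w=(\Pi Aw,\Lambda(w))$ has the stated properties. □

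**Theorem 1** *Fix $k\ge3$ and $0<\epsilon\le1/2$. Suppose that $Q$ has nonnegative diagonal and at most $s$ negative eigenvalues, where $s\ge1$. Then a randomized algorithm finds $\hat z\in U_k^n$ with*

$$\mathbb E\,q(\hat z)\ge(\alpha_k-\epsilon)\,\mathrm{OPT}$$

*in time $\exp(O(s\epsilon^{-7}\log(1/\epsilon)))$ times a polynomial in the input size.*

*Proof* Assume $Q\ne0$, and let $q_{\max}$ be the largest modulus of an entry. Vectors supported on at most two coordinates show that $\mathrm{OPT}\ge q_{\max}/4$, and clearly $\mathrm{OPT}\le n^2q_{\max}$. By trying $O(\log n)$ scalings, we may assume that $1/8\le\mathrm{OPT}\le1/4$. Then Lemma 4 applies.

We compute $D$ with $\Phi(D)\le(C_0+1)s$ by convex programming, and discard any scaling for which this fails. Replace $D$ by $3D$. Now $\operatorname{tr}D=O(1)$, only $O(s)$ of the $\lambda_j$ exceed $1$, and their product is $e^{O(s)}$. Define $T$, $A$ and $B$ by splitting $q(w)=\sum_j\lambda_j|\hat w_j|^2$ according to whether $\lambda_j>1$, $0\le\lambda_j\le1$ or $\lambda_j<0$. Then (3) holds. Set $t=s/\epsilon^2$.

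Fix an optimal solution $z^*$. Below, each guess stands for an enumeration of all possibilities, and branches with an empty feasible set are dropped.

The set $T(P^n)$ lies in an ellipsoid of dimension $O(s)$ with semiaxes $O(\sqrt{\lambda_j})$. By the bound on the product of these eigenvalues, a cubic lattice gives an $\epsilon$-net of size $(1/\epsilon)^{O(s)}$. Guess a net point $y$ with $\|Tz^*-y\|\le\epsilon$. The function

$$q_y(w)=q(w)-\|Aw\|^2-\|Tw-y\|^2=2\langle Tw,y\rangle-\|y\|^2-\|Bw\|^2$$

is concave, and $|q_y(z^*)|=O(1)$. Guess $\nu\in\epsilon\mathbb Z$ with $\epsilon\le q_y(z^*)-\nu\le2\epsilon$. The set $\mathcal K=\{w\in P^n:q_y(w)\ge\nu\}$ is convex and contains $z^*$. Every $\mu\in\mathcal K$ satisfies

$$q(\mu)\ge\mathrm{OPT}+\|A\mu\|^2-\|Az^*\|^2-3\epsilon.\tag{14}$$

Call $\mu\in\mathcal K$ *good* if $\|S_\mu(z^*-\mu)\|\le3\epsilon$. By (14) and Lemma 5, a good point has $q(\mu)+\Gamma(\mu)\ge\mathrm{OPT}-O(\epsilon)$.

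To find a good point, start from any $\mu\in\mathcal K$ and repeat the following step. Guess $y'$ with $\|S_\mu z^*-y'\|\le\epsilon/2$, from a net of size $(1/\epsilon)^{O(t/\epsilon)}$. Replace $\mu$ by its nearest point $\mu'$, in the norm $\|\cdot\|_D$, in the convex set

$$\{w\in\mathcal K:\|S_\mu w-y'\|\le\epsilon\}.$$

If $\mu$ is not good, then $\|S_\mu(\mu'-\mu)\|\ge\epsilon$, and hence $\|\mu'-\mu\|_D=\Omega(\epsilon^2)$. As the convex set contains $z^*$,

$$\|z^*-\mu'\|_D^2\le\|z^*-\mu\|_D^2-\Omega(\epsilon^4).$$

The initial squared distance is $O(1)$, so a good point occurs within $O(\epsilon^{-4})$ steps.

The search tree has $\exp(O(s\epsilon^{-7}\log(1/\epsilon)))$ nodes. Run Round at each node and return the best solution. Lemma 3, applied at a good node, bounds the expected value from below by $\alpha_k\mathrm{OPT}-O(\epsilon)$. Since $\mathrm{OPT}\ge1/8$, rescaling $\epsilon$ proves the theorem. □

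Let $L$ be the Laplacian of a graph with real edge weights. For $z\in U_3^n$, the value $z^HLz$ is three times the weight of the corresponding 3-cut. The diagonal of $L$ consists of the weighted degrees. We obtain the following extension of [26, Corollary 1].

**Corollary 1** *For every fixed $\epsilon>0$, there is a randomized polynomial-time $(27/(16\pi)-\epsilon)$-approximation algorithm for MAX-3-CUT on signed graphs with nonnegative weighted degrees whose Laplacian has $O(\log n)$ negative eigenvalues.*

## 4 Discrete problems where Q has many negative eigenvalues

We now show that the dependence on $s$ in Theorem 1 is optimal, under the following hypothesis [11,20].

**Assumption 1** (Randomized Gap-ETH) *There are constants $\gamma,\delta_0,C_1>0$ for which no bounded-error randomized algorithm solves the following problem in time $O(2^{\delta_0N})$. Given a 3-CNF formula with $N$ variables and at most $C_1N$ clauses, decide whether it is satisfiable (YES) or every assignment violates at least a $\gamma$ fraction of its clauses (NO).*

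Our reduction combines random sampling of tuples [7] with subspaces spanned by coordinate functions, as in [8,15]. To keep its size linear we avoid Label Cover, and decode by a majority argument based on perimeters.

Fix a small rational $\eta>0$ and an integer $\ell$ with $(1-\gamma)^\ell\le\eta/2$. Draw $\lceil2N/\eta^2\rceil$ independent tuples, each consisting of $\ell$ independent random clauses. In the NO case, Hoeffding's inequality and a union bound show that, with probability at least $1-(2/e)^N$,

$$\text{no assignment fully satisfies more than an }\eta\text{ fraction of the tuples.}\tag{15}$$

For a tuple $\tau$, let $\mathcal S_\tau$ be the set of assignments to its variables that satisfy all its clauses. Identify $\mathcal S_\tau$ with a subset of $\{1,\dots,8^\ell\}$. The coordinates of our instance are the pairs $(\tau,y)$ with $y\in U_k^{8^\ell}$. There are $n_0=O(N)$ of them.

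For $k=3$, let $\mathcal M$ be the space of all maps $U_3\to\mathbb C$ with mean zero. For $k\ge4$, let it be the space of complex multiples of the identity map on $U_k$. Let $V\subset\mathbb C^{n_0}$ consist of the vectors

$$v(\tau,y)=\sum_{\sigma\in\mathcal S_\tau}M_{\tau,\sigma}(y_\sigma),\qquad M_{\tau,\sigma}\in\mathcal M,$$

that satisfy the following consistency condition. For each variable $x$ of the formula and each $e\in\{0,1\}$, the sum

$$M^{x,e}=\sum_{\sigma:\,\sigma(x)=e}M_{\tau,\sigma}$$

is the same for all tuples $\tau$ containing $x$. The subspace $V$ is orthogonal to the all-ones vector $\mathbf1$.

**Lemma 6** *In the YES case, $V$ contains a point of $U_k^{n_0}$. If (15) holds, then every $v\in V$ such that $v+\lambda\mathbf1\in P^{n_0}$ for some $\lambda\in\mathbb C$ satisfies $\|v\|^2\le(\frac12+\eta)n_0$.*

*Proof* For the first claim, let $M_{\tau,\sigma}$ be the identity if $\sigma$ agrees with a fixed satisfying assignment, and zero otherwise.

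For the second, define a norm on $\mathcal M$ by

$$\|M\|_*=\frac1{2k\sin(\pi/k)}\sum_{j=0}^{k-1}|M(\omega^{j+1})-M(\omega^j)|.$$

This is the perimeter of $\operatorname{conv}M(U_k)$ divided by that of $P$. For each $\tau$, the Minkowski sum of the sets $\operatorname{conv}M_{\tau,\sigma}(U_k)$ lies in a translate of $P$. The perimeter of planar convex sets is additive under such sums and monotone under inclusion. Hence

$$\sum_\sigma\|M_{\tau,\sigma}\|_*\le1.\tag{16}$$

We claim that

$$\mathbb E_y|v(\tau,y)|^2=\sum_\sigma\mathbb E|M_{\tau,\sigma}|^2\le\max_\sigma\|M_{\tau,\sigma}\|_*.\tag{17}$$

For $k\ge4$ this follows from (16), since $\mathbb E|M|^2=\|M\|_*^2$.

For $k=3$, put $\rho(M)=\frac23\sum_j\max_y\langle u_j,M(y)\rangle$, where the $u_j$ are the outer normals of $P$. Because $\sum_ju_j=0$ and $h(u_j)=1/2$, the inclusion above gives $\sum_\sigma\rho(M_{\tau,\sigma})\le1$. The three values of $M$ lie in a translate of $\rho(M)P$. Their pairwise distances $d_1,d_2,d_3$ are therefore at most $\sqrt3\rho(M)$, and

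$$\mathbb E|M|^2=\tfrac19(d_1^2+d_2^2+d_3^2)\le\rho(M)\|M\|_*.$$

Summing over $\sigma$ proves (17).

Call $\tau$ *heavy* if $\|M_{\tau,\sigma}\|_*>1/2$ for some $\sigma$, which we denote by $\sigma_\tau$. If $\sigma_\tau(x)=e$, then (16) and the triangle inequality give $\|M^{x,e}\|_*>\|M^{x,1-e}\|_*$. This comparison does not depend on $\tau$. So the assignments $\sigma_\tau$ agree on all shared variables, and a single assignment satisfies every heavy tuple.

By (15), at most an $\eta$ fraction of the tuples are heavy. The quantity in (17) is at most $1$ for these tuples and at most $1/2$ for the others. □

**Theorem 2** *Fix $k\ge3$ and $\epsilon>0$. Under Assumption 1, there is a $\delta>0$ such that no randomized algorithm attains the ratio $1/2+\epsilon$ for (1), on matrices with nonnegative diagonal and at most $s$ negative eigenvalues, in time $2^{\delta s}$ times a polynomial in the input size. For $k=3$ this holds even for Laplacians of signed graphs with nonnegative weighted degrees.*

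*Proof* Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $V$ and $(V+\mathbb C\mathbf1)^\perp$, and put

$$Q_0=\frac1{n_0}\Pi-\frac1{\eta^2}\Pi'.$$

In the YES case, Lemma 6 gives a point of $U_k^{n_0}$ with value $1$.

Suppose instead that (15) holds, and let $w\in P^{n_0}$ have $w^HQ_0w\ge0$. Then $\|\Pi'w\|_\infty\le\|\Pi'w\|\le\eta$, so $w-\Pi'w\in(1+2\eta)P^{n_0}$. Lemma 6 gives

$$w^HQ_0w\le(1+2\eta)^2\big(\tfrac12+\eta\big).$$

To make the diagonal nonnegative we replace each variable by the average of many copies, a device also used in [1,3]. Let $m=\lceil2n_0/\eta^3\rceil$ and $n=mn_0$. With $\mathbf J$ denoting an all-ones matrix, put

$$Q=\frac1{m^2}Q_0\otimes\mathbf J_m+\frac\eta n\Big(I-\frac1n\mathbf J_n\Big).$$

Each diagonal entry is at least $\eta/(2n)-1/(\eta m)^2\ge0$. The first summand has rank at most $n_0$ and the second is positive semidefinite. So $Q$ has at most $n_0=O(N)$ negative eigenvalues.

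For $z\in U_k^n$, the first summand contributes $w^HQ_0w$, where $w\in P^{n_0}$ is the vector of averages of the copies. The second contributes between $0$ and $\eta$. Thus $\mathrm{OPT}\ge1$ in the YES case, and $\mathrm{OPT}\le\frac12+O(\eta)$ under (15).

For $k=3$ the space $V$ is spanned by rational vectors. Hence $Q$ is real, rational and symmetric, with $Q\mathbf1=0$. It is the Laplacian of the graph with weights $-Q_{jl}$. For $k\ge4$ we may first round the entries of $Q_0$ to Gaussian rationals within $\eta/n_0^2$, keeping it Hermitian and rounding the diagonal upward. This changes all values by at most $\eta$.

Choose $\eta$ small in terms of $\epsilon$. A constant number of runs of an algorithm with expected ratio $1/2+\epsilon$ then distinguishes the two cases with bounded error. The total time is $2^{\delta n_0}\mathrm{poly}(N)$, which contradicts Assumption 1 when $\delta$ is small enough. □

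**Corollary 2** *Fix $k\ge3$ and $\epsilon>0$, and consider (1) for matrices with nonnegative diagonal and at most $s(n)$ negative eigenvalues.*

1. *If $s(n)=O(\log n)$, the ratio $\alpha_k-\epsilon$ is attainable in randomized polynomial time.*
2. *If $s(n)/\log n\to\infty$ and Assumption 1 holds, the ratio $1/2+\epsilon$ is not attainable in randomized polynomial time.*

*Both statements hold, with $k=3$, for MAX-3-CUT with nonnegative weighted degrees.*

*Proof* The first statement follows from Theorem 1. For the second, fix a small $\delta'>0$ and pad the matrix of Theorem 2 with zero rows and columns to order $n'=\lceil2^{\delta'N}\rceil$. For large $N$ we have $s(n')\ge n_0$. A polynomial-time algorithm would take time $2^{O(\delta'N)}$ on this instance, which contradicts Assumption 1 when $\delta'$ is small enough. □

## 5 Conclusion

For objective matrices with nonnegative diagonal, the guarantee of So, Zhang and Ye extends, up to any fixed $\epsilon$, to logarithmically many negative eigenvalues. Under Gap-ETH it extends no further, for any $k\ge3$ or for MAX-3-CUT.

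Our lower bound excludes only ratios above $1/2$. We do not know whether every constant ratio becomes unattainable as soon as $s/\log n\to\infty$. It also remains open whether the loss of $\epsilon$ in Theorem 1 can be avoided, even for $s=1$.
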